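# MC-FSL: Mixed-Configuration Federated Split Learning and the Energy–Latency Limits of Strongly Convex Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in federated split learning (FSL) can produce a gradient in many ways, some fast and some frugal. Existing designs tune this choice for one training algorithm. We determine how much energy *any* algorithm needs to meet a deadline. The loss is smooth and strongly convex, and each of $N$ clients has a finite menu of latency–energy pairs for computing its exact local gradient. Jobs may overlap, and the coordinator's arithmetic is free. For small target errors, and in the worst case over losses and dimensions, one explicit integral gives the energy–latency frontier within a universal factor in latency and a factor $O(\log N)$ in energy. The energy factor is constant for menus of bounded size. The converse covers all adaptive, randomized and asynchronous protocols. The matching protocol, mixed-configuration FSL (MC-FSL), corrects many slow, cheap gradients with a few fast, expensive ones. For identical hardware with wide-range frequency scaling and condition number above $N$, it uses $\Theta(\sqrt N)$ times less energy at the same deadline than the best protocol that fixes one configuration per client.

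## I. Introduction

Training at the wireless edge is limited by both energy and time. Federated split learning (FSL) [2] divides a model between each device and an edge server, which gives the designer many ways to exchange one resource for the other. Moving the cut layer changes the balance of computation and radio traffic. Numerical precision, clock frequency and transmit power offer further choices.

Roth and Lampe [1] study this design space for quantized FSL. They model the energy and latency of each choice of cut layer and precisions, bound the number of rounds needed by local stochastic gradient descent, and search for the cheapest design that meets a deadline. The chosen configuration is used by all clients throughout training. They obtain a numerical Pareto frontier, and list asynchronous, client-specific and dynamic operation as future work.

That frontier belongs to one algorithm. This paper asks which frontier is imposed by the hardware itself, when the algorithm, the schedule and the configuration of every gradient computation are all free.

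### A. Related Works

Energy and latency have been jointly optimized for wireless federated learning [3], [4], split learning [1], [6] and asynchronous training [7]. The tradeoff between energy and rounds in quantized training is studied in [5]. These works fix an update rule and optimize its resources, so they give no converse against other algorithms.

Algorithm-independent limits are known for single resources. The number of gradient evaluations needed for strongly convex finite sums is determined in [8]–[12]. Optimal running times for workers with given speeds are studied in [13], [14]. Accelerated variance reduction can also trade full-gradient queries against single-component queries [15], which is a two-level precursor of the mixing used here. To our knowledge, no earlier result characterizes energy and latency jointly for heterogeneous menus.

Our protocol combines several known ideas. Its extrapolation and lagged proximal terms follow the multi-timescale method of Zhang and Jaillet [16] and the primal–dual view of acceleration in [9]. Pulling a query point toward an old one is Katyusha momentum [10]. Nested gradient estimators appear in [17], and the square-root allocation across levels comes from multilevel Monte Carlo [18]. Our converse builds on Nesterov's chain [19], direct sums of chains [9], [12], and the random rotations and dead zones of [8]. It adds a way to group clients and choose link lengths so that every shortcut along a chain is paid for in energy.

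### B. Contributions and Organization

All results concern smooth, strongly convex losses in the job model of Section II-A.

- We give an explicit formula for the minimum energy under a deadline, for exact gradients, small target errors and unrestricted dimension. It is accurate to a universal factor in latency and a factor $O(J)$ in energy, where $J$ is at most the largest menu size and at most $1+\lceil\log_2N\rceil$ (Theorem 3).
- We introduce MC-FSL, which attains this bound with at most $J+1$ concurrent jobs per client. It needs no assumption on data similarity, and it tolerates bounded rounding errors at the cost of an additive term (Theorem 1).
- We prove a converse, in sufficiently high dimension, for every randomized protocol, including those that choose configurations adaptively (Theorem 2).
- We show that fixing one configuration per client can be polynomially wasteful. With identical hardware, condition number above $N$ and a wide range of clock frequencies, it costs a factor $\Theta(\sqrt N)$ in energy (Corollary 3).

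Section II presents the framework, and Section III defines the quantities in the formula. Section IV states the main results, Section V evaluates them for specific menus, and Section VI concludes.

## II. Proposed MC-FSL Framework

### A. FSL System Model

A coordinator and $N$ clients minimize

$$F(w)=\frac\mu2\|w\|^2+\sum_{k=1}^Nf_k(w),\qquad w\in\mathbb R^d, \tag{1}$$

where $f_k$ is determined by the data of client $k$.

*Assumption 1:* Each $f_k$ is convex and $L_k$-smooth. The constants $\mu,L_1,\dots,L_N>0$ are known.

A weighted average of smooth, $\mu$-strongly convex local losses, as in [1], has this form. Let $w^*$ be the minimizer, and write

$$\kappa_k=L_k/\mu,\qquad \kappa=1+\sum_k\kappa_k,\qquad \Delta=F(0)-F(w^*).$$

Client $k$ has a known *menu* of $C_k$ configurations. Configuration $c$ has latency $t_{k,c}>0$ and energy $e_{k,c}>0$. A *job* $(k,c,w)$ launched at time $s\ge0$ costs $e_{k,c}$ and returns $f_k(w)$ and $\nabla f_k(w)$ at time $s+t_{k,c}$. These costs include client and server computation and all transmissions for the job.

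A *protocol with deadline $T$* is any randomized rule that launches jobs using the answers received so far, and outputs $\hat w$ at time $T$. Jobs may overlap without slowing each other. The coordinator's vector arithmetic and storage are not charged.

Answers are exact unless stated otherwise. We call them *$\rho$-accurate* if each gradient of $f_k$ has an error of norm at most $L_k\rho$ that depends only on the job and on independent randomness. For example, suppose the $d_{\rm c}$ client-side and $d_{\rm s}$ server-side weights are rounded to $q_{\rm c}$ and $q_{\rm s}$ bits as in [1]. If no weight saturates, this gives $\rho^2=4(d_{\rm c}4^{-q_{\rm c}}+d_{\rm s}4^{-q_{\rm s}})$.

*Remark 1:* A fixed mini-batch can be treated as a client of its own. Our converse also applies to schemes that spread one model exchange over several local iterations, provided the exchange is left out of the job costs.

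### B. MC-FSL Learning Procedure

Time is divided into ticks of length $\delta$, and $r>1$ is the target contraction factor per tick. Each client has:

- levels $j=0,\dots,m$, where $m\ge1$;
- block lengths $1\le\ell_0\le\dots\le\ell_m$, all powers of two;
- for each level $j$, a configuration with latency at most $\ell_j\delta$;
- positive shares $\eta_1,\dots,\eta_m$ that sum to one.

We omit the index $k$ when discussing one client. Set $a=2\ell_0$, $\alpha_j=r^{2\ell_j}-1$, $h_0=1/(2\alpha_0)$ and $\beta=2L_k\alpha_0$. For $1\le j\le m$, with $\chi_{m+1}=0$, set

$$\chi_j=\frac{\eta_j}{4\alpha_j},\qquad h_j=\chi_j+\chi_{j+1},\qquad \pi_j=\min\Big\{1,\frac{6\kappa_k(r-1)}{\chi_j}\Big\}. \tag{2}$$

Since $\alpha_j$ is nondecreasing in $j$,

$$\sum_{j=0}^mh_j\alpha_j\le1. \tag{3}$$

An *$\ell$-block* is a set $\{i\ell+1,\dots,(i+1)\ell\}$ with $i\in\mathbb Z$. For a sequence $y$, let $(\mathcal A_\ell y)^n$ be the mean of $y^{n'}$ over the $\ell$-block containing $n$, with weights proportional to $r^{n'}$.

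The coordinator keeps a global sequence $x^n$ and one sequence $y_k^n$ per client. All are zero for $n\le0$. Let $\bar\ell$ be the largest block length of any client. Tick $n$ takes place at time $(n+\bar\ell)\delta$.

*1) Query Point Generation:* Put $v^n=x^n-x^{n-a}$. For $n\ge1$, define

$$\tilde x^n=x^{n-a}+r^{-a}v^{n-a},\qquad u_j^n=(\mathcal A_{\ell_j}y)^{n-2\ell_j},$$

$$y^n=\frac{(\mathcal A_{\ell_0}\tilde x)^n+\sum_{j=0}^mh_ju_j^n}{1+\sum_{j=0}^mh_j}. \tag{4}$$

Level $0$ queries $y^n$, and level $j\ge1$ queries $u_j^n$. Because the blocks are nested, the query point of level $j$ is constant on $\ell_j$-blocks. In particular, $u_0^n=y^{n-a}$.

On the block that starts at $n_0+1$, this point depends only on iterates up to tick $n_0-\ell_j$. A job launched at that tick therefore returns by tick $n_0$. Let $g_j^n$ be the gradient that this job would return.

*2) Client Selection:* Independent variables $\xi_j^n\sim\mathrm{Bernoulli}(\pi_j)$ are drawn in advance for all clients, all ticks and $1\le j\le m$. Put $\xi_0^n=0$. The level-$m$ job is launched for every block. For $j<m$, the level-$j$ job is launched only if $\xi_j^n=1$ or $\xi_{j+1}^n=1$ for some $n$ in its block. Each level has at most one job running at a time.

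*3) Global Aggregation:* At tick $n\ge1$, the answers received suffice to form

$$\hat g_k^n=g_m^n+\sum_{j=1}^m\frac{\xi_j^n}{\pi_j}\big(g_{j-1}^n-g_j^n\big). \tag{5}$$

The coordinator obtains $x^n$ from

$$\mu x^n+\sum_k\hat g_k^n+\frac{\mu}{r-1}(x^n-x^{n-1})+\sum_k\beta_k(x^n-x^{n-a_k})=0. \tag{6}$$

The first term of (5) is stale but cheap. Fresher corrections need faster configurations, so they are requested only occasionally.

## III. Latency and Energy Measures

### A. Latency under a Power Budget

Fix a target convergence rate $\theta>0$ per unit time. Define

$$\tau_k(p)=\min_c\max\{t_{k,c},\,e_{k,c}/p\},\qquad \omega_k(s)=\min\{1,\ \kappa_k(\mathrm e^{\theta s}-1)^2\}. \tag{7}$$

Here $\tau_k(p)$ is the shortest time per gradient that one configuration sustains at average power $p$. The weight $\omega_k(s)$ measures how strongly a response time $s$ obstructs the rate $\theta$. Our central quantity is

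$$P(\theta)=\int_0^\infty\lfloor W(p)\rfloor\,dp,\qquad W(p)=\sum_{k=1}^N\omega_k(\tau_k(p)). \tag{8}$$

Informally, clients of total weight one form a bottleneck. Then $\lfloor W(p)\rfloor$ counts the bottlenecks that each take power at least $p$ to remove.

The function $W$ is continuous and nonincreasing, and it equals $N$ near zero. Let $p^*=\sup\{p:W(p)\ge1\}$. Then $P$ is finite exactly when $p^*$ is, and

$$p^*\le P\le\int_0^{p^*}W(p)\,dp\le2P. \tag{9}$$

### B. Power Assigned to Each Configuration

Call a menu *regular* if $t_{k,c+1}<t_{k,c}$ and $e_{k,c+1}\ge2e_{k,c}$ for all $c$. Any menu becomes regular after rounding its energies up to powers of two and deleting dominated configurations. The new $\tau_k(p)$ lies between the old $\tau_k(p)$ and $\tau_k(p/2)$, so the new $P$ lies between $P$ and $2P$.

A protocol for the new menus runs on the old ones at no greater cost. A protocol for the old menus runs on the new ones with at most twice the energy. It therefore suffices to analyze regular menus and track these factors of two.

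Define $b_k$ by $\kappa_k(\mathrm e^{\theta b_k}-1)^2=1$. With the conventions $t_{k,0}=\infty$ and $p_{k,C_k+1}=\infty$, set

$$s_{k,c}=\min\{t_{k,c-1},b_k\},\qquad p_{k,c}=e_{k,c}/s_{k,c},\qquad \omega_{k,c}=\omega_k(s_{k,c}).$$

Regularity gives $p_{k,c+1}\ge2p_{k,c}$. Every configuration before $c$ takes time at least $s_{k,c}$, and every other one costs at least $e_{k,c}$. Hence

$$\tau_k(p)\ge s_{k,c}\qquad\text{for }p\le p_{k,c}. \tag{10}$$

Taking $c=1$ shows that $p_{k,1}\le p^*$. When $p^*<\infty$, let $c_k$ be the largest $c$ with $p_{k,c}\le p^*$, and put

$$S=\sum_k\sum_{c\le c_k}p_{k,c}\,\omega_{k,c}.$$

**Lemma 1.** *For regular menus with $p^*<\infty$,*

$$\sum_k\omega_k(t_{k,c_k})<1,\qquad S\le4P,\qquad P\le2S+p^*.$$

*Proof.* Choose a finite $p$ with $p^*<p\le\min_kp_{k,c_k+1}$. By (10),

$$\sum_k\omega_k(t_{k,c_k})=\sum_k\omega_{k,c_k+1}\le W(p)<1.$$

For each client, the intervals $(p_{k,c}/2,p_{k,c}]$ are disjoint. Integrating over them and using (9) and (10) gives $S/2\le2P$.

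For $p\le p_{k,1}$, we have $\omega_k(\tau_k(p))\le1=\omega_{k,1}$. For $p\ge p_{k,c}$, using configuration $c$ and the convexity of the exponential gives

$$\omega_k(\tau_k(p))\le\omega_{k,c+1}+\omega_{k,c}(p_{k,c}/p)^2.$$

Integrate this over $[p_{k,c},\min\{p_{k,c+1},p^*\}]$ for each $c\le c_k$. Client $k$ then contributes at most $2\sum_{c\le c_k}p_{k,c}\omega_{k,c}+p^*\omega_{k,c_k+1}$ to $\int_0^{p^*}W$. Summing over $k$ proves the last claim. ∎

## IV. Energy-Optimal FSL

### A. Problem Formulation

Let $E^*(T,\epsilon)$ be the infimum of the budgets $E$ with the following property. In every dimension there is a protocol with deadline $T$ which, for all losses satisfying Assumption 1, spends expected energy at most $E$ and achieves

$$\mathbb E F(\hat w)-F(w^*)\le\epsilon\Delta. \tag{11}$$

If no such budget exists, then $E^*(T,\epsilon)=\infty$.

### B. Convergence Analysis

The first result bounds the error of MC-FSL.

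**Theorem 1.** *Let Assumption 1 hold, let the answers be $\rho$-accurate, and suppose that $\sum_k\kappa_k\alpha_{k,0}^2\le1/4$. For every positive multiple $H$ of $\bar\ell$,*

$$\mathbb EF(x^H)-F(w^*)\le2\kappa r^{1-H}\Delta+r\mu\kappa^2\rho^2\Big(\kappa+\frac1{4(r-1)}\Big). \tag{12}$$

*Proof.* See Appendix A.

Only the fastest level of each client enters the hypothesis, however rarely that level is used. The next result shows that $P(\theta)$ is the power that any protocol needs for a rate of order $\theta$.

**Theorem 2.** *Fix $\mu$, the $L_k$, the menus and finite $\theta,T,E>0$. The following holds for all sufficiently large $d$. If a protocol with deadline $T$ spends expected energy at most $E$ on all losses satisfying Assumption 1, then some such losses have $\Delta>0$ and*

$$\mathbb EF(\hat w)-F(w^*)\ge\frac{\Delta}{2\kappa}\exp\Big(-16\theta\Big(T+\frac{48E}{P(\theta)}\Big)\Big), \tag{13}$$

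*where $E/\infty=0$.*

*Proof.* See Appendix B.

### C. Solution Approach

Given $\theta$ with $P(\theta)<\infty$, make the menus regular. Define $\delta$ by $\kappa(\mathrm e^{\theta\delta}-1)^2=1$, so that $\delta<b_k$ for all $k$. Let $r=\mathrm e^{\theta\delta/12}$, and let $\ell(s)$ be the least $\ell\in\{1,2,4,\dots\}$ with $\ell\delta\ge s$. Configure each client as follows.

1. Let $c^+$ be the largest $c\le c_k$ with $s_c\ge\delta$.
2. Let $c^-$ be the largest $c\le c^+$ with $s_c=b_k$ or $p_c\le p^*/N$.
3. Put $m=c^+-c^-+1$. Put $c(j)=c^++1-j$ for $1\le j\le m$, and $c(m+1)=c^-$.
4. Give level $j$ the configuration $c(j+1)$. Set $\ell_0=\ell(t_{c^+})$, and $\ell_j=\ell(s_{c(j)})$ for $j\ge1$.
5. Put $B_k=\sum_{j=1}^m\sqrt{p_{c(j)}\omega_{c(j)}}$ and $\eta_j=\sqrt{p_{c(j)}\omega_{c(j)}}/B_k$.

Both indices $c^\pm$ exist because $s_1=b_k$. The output is $x^H$, where $H$ is the largest multiple of $\bar\ell$ with $(H+\bar\ell)\delta\le T$. If $H\le0$, no job is launched and the output is zero.

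**Theorem 3 (Energy–latency frontier).** *Let Assumption 1 hold, with exact answers and arbitrary finite menus. Define*

$$J=\min\{\max_kC_k,\ 1+\lceil\log_2N\rceil\},\qquad \Lambda=2\kappa\big(1+\max_k\kappa_k^{-1/2}\big).$$

*For all $T>0$ and $0<\epsilon\le\Lambda^{-2}$, with $\lambda=\ln(1/\epsilon)$,*

$$\boxed{\ \frac T{48}\,P\Big(\frac{\lambda}{64T}\Big)\ \le\ E^*(T,\epsilon)\ \le\ 34\,J\,T\,P\Big(\frac{18\lambda}{T}\Big).\ } \tag{14}$$

*When the upper bound is finite, MC-FSL achieves it with at most $J+1$ concurrent jobs per client. With $\rho$-accurate answers, the same protocol has the same energy bound and expected error at most $\epsilon\Delta+6\mu\kappa^3\rho^2$.*

*Proof.* See Appendix C.

*Remark 2:* If any protocol meets (11) in all dimensions with deadline $T$ and energy $E$, then MC-FSL meets it with deadline $1152\,T$ and energy $O(JE)$. We have not optimized the numerical constants or the dependence on $\rho$. We do not know whether the factor $J$ can be removed for all menus.

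## V. Analytical Results for Specific Menus

Throughout this section, the hypotheses of Theorem 3 hold and $\kappa_k\ge1$ for every $k$. All implied constants are universal. The proofs are in Appendix D.

### A. Static Baseline

Call a design *static* if each client is assigned one configuration in advance. Different clients may have different configurations, and the protocol is otherwise arbitrary.

**Corollary 1.** *Suppose client $k$ has the single configuration $(t_k,e_k)$. Put*

$$T_0=\lambda\Big(\sum_k\kappa_kt_k^2\Big)^{1/2},\qquad E_0=\lambda\sum_ke_k\sqrt{\kappa_k}.$$

*Then $E^*=\Omega(E_0)$ for every deadline. Moreover, $E^*=\infty$ if $T\le T_0/64$, and $E^*=O(E_0)$ if $T\ge64T_0$.*

For identical clients, $E_0$ recovers the known finite-sum complexity [8]–[12]. We use this corollary as the benchmark for mixing.

### B. Two Configurations

Suppose each client can choose between two cut layers, one faster and one cheaper.

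**Corollary 2.** *Let $\kappa_k=\kappa_0/N\ge1$ for all $k$. Suppose every client has a fast configuration $(t_{\rm f},e_{\rm f})$ and a slow configuration $(t_{\rm s},e_{\rm s})$ with*

$$\frac{t_{\rm s}}{t_{\rm f}}\cdot\frac{e_{\rm f}}{e_{\rm s}}\le\sqrt N.$$

*Then $E^*=O(\lambda\sqrt{N\kappa_0}\,e_{\rm s})$ for every $T\ge64\lambda\sqrt{\kappa_0}\,t_{\rm f}$.*

Up to constants, the network then has the training time of the fast configuration and the energy of the slow one.

### C. Frequency Scaling

In the usual processor model [3], [4], a computation completed in time $t$ uses energy proportional to $t^{-2}$. We consider jobs whose whole cost follows this law.

**Corollary 3.** *Let $\kappa_k=\kappa_0/N\ge1$ for all $k$, and put $t_T=T/(\lambda\sqrt{\kappa_0})$. Suppose all clients have the menu of pairs $(t,A/t^2)$, where $t$ ranges over the powers of two in a compact interval of $(0,\infty)$ containing $[t_T/128,\ N^{1/4}t_T]$. Then*

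$$E^*(T,\epsilon)=\Theta\Big(\frac{A\kappa_0^{3/2}\lambda^3}{T^2}\Big),$$

*and MC-FSL attains this order. The best static design needs $\Theta(\sqrt N)$ times as much energy.*

The optimal energy does not grow with $N$. It has the order of $\lambda\sqrt{\kappa_0}$ consecutive jobs of latency $t_T$ on a single client.

## VI. Conclusion

For smooth, strongly convex training in high dimension, the integral (8) describes the energy–latency frontier over all protocols in our job model. At small target errors, it is accurate to a universal factor in latency and at most a logarithmic factor in energy. Reaching the frontier can require each client to mix configurations, so a search over static designs may miss it by a polynomial factor.

The gains proved here are asymptotic, and we have not evaluated them experimentally. Open problems include the remaining factor $J$, nonconvex losses, and models that charge for the coordinator's arithmetic or for contention between jobs.

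## Appendix A: Proof of Theorem 1

### A. Additional Notation

Sums over $n$ are restricted to $1\le n\le H$. For one client, define

$$\phi(w)=f_k(w)-f_k(w^*)-\langle\nabla f_k(w^*),w-w^*\rangle\ge0,$$

$$G^n=\nabla\phi(y^n),\qquad D_j^n=\|\nabla f_k(y^n)-\nabla f_k(u_j^n)\|^2.$$

Optimality of $w^*$ gives $\Delta=\frac\mu2\|w^*\|^2+\sum_k\phi_k(0)$. We use the standard inequality for convex $L_k$-smooth functions [19, Thm. 2.1.5]:

$$\langle\nabla\phi(y),y-u\rangle\ge\phi(y)-\phi(u)+\frac1{2L_k}\|\nabla\phi(y)-\nabla\phi(u)\|^2. \tag{15}$$

Taking either point to be $w^*$ gives $\langle G^n,y^n-w^*\rangle\ge\phi(y^n)$ and $\|G^n\|^2\le2L_k\phi(y^n)$.

Suppose a sequence $\psi^n\ge0$ equals $\psi^0$ for $n\le0$. For any integer $q\ge1$, shifting the summation index gives

$$\sum_nr^n(\psi^n-\psi^{n-q})\ge\sum_{n>H-q}r^n\psi^n-(r^q-1)\Big(\sum_nr^n\psi^n+\frac{r\psi^0}{r-1}\Big). \tag{16}$$

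### B. Result for One Client

**Lemma 2.** *On every run,*

$$\sum_nr^n\langle G^n,x^n-w^*\rangle\ge\sum_nr^n\Big(\frac1{2L_k}\sum_{j=1}^mh_jD_j^n-\frac\beta2\|v^n\|^2\Big)-\frac{r\phi(0)}{r-1}.$$

*Proof.* By (4),

$$(\mathcal A_{\ell_0}\tilde x)^n-w^*=(y^n-w^*)+\sum_{j=0}^mh_j(y^n-u_j^n).$$

Take the inner product with $r^nG^n$ and sum over $n$. The average $\mathcal A_{\ell_0}$ can be dropped, because $G^n$ is constant on $\ell_0$-blocks. Jensen's inequality on each $\ell_j$-block gives

$$\sum_nr^n\phi(u_j^n)\le\sum_nr^n\phi(y^{n-2\ell_j}).$$

Apply (15), then (16) with $\psi^n=\phi(y^n)$ and $q=2\ell_j$, and finally (3). This yields

$$\sum_nr^n\langle G^n,\tilde x^n-w^*\rangle\ge h_0\sum_{n>H-a}r^n\phi(y^n)+\frac1{2L_k}\sum_nr^n\sum_{j=0}^mh_jD_j^n-\frac{r\phi(0)}{r-1}. \tag{17}$$

Next, $x^n-\tilde x^n=v^n-r^{-a}v^{n-a}$, and $v^n=0$ for $n\le0$. Therefore

$$\sum_nr^n\langle G^n,x^n-\tilde x^n\rangle=\sum_{n>H-a}r^n\langle G^n,v^n\rangle-\sum_{n\le H-a}r^n\langle G^{n+a}-G^n,v^n\rangle.$$

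Since $\beta=L_k/h_0$, Young's inequality reads $|\langle g,v\rangle|\le\frac{h_0}{2L_k}\|g\|^2+\frac\beta2\|v\|^2$. Also, $\|G^{n+a}-G^n\|^2=D_0^{n+a}$. The last display is thus at least

$$-h_0\sum_{n>H-a}r^n\phi(y^n)-\frac{h_0}{2L_k}\sum_nr^nD_0^n-\frac\beta2\sum_nr^n\|v^n\|^2.$$

Adding this to (17) proves the lemma. ∎

### C. Proof Completion

Let $X^n=x^n-w^*$ and $\zeta^n=\sum_k(\hat g_k^n-\nabla f_k(y_k^n))$. Subtracting $\nabla F(w^*)=0$ from (6) gives

$$\mu X^n+\sum_kG_k^n+\zeta^n+\frac\mu{r-1}(X^n-X^{n-1})+\sum_k\beta_k(X^n-X^{n-a_k})=0.$$

Take the inner product with $r^nX^n$ and sum over $n$. Use the identity $2\langle X-X',X\rangle=\|X\|^2-\|X'\|^2+\|X-X'\|^2$, inequality (16) with $\psi^n=\|X^n\|^2$, and Lemma 2. The terms in $\|v_k^n\|^2$ cancel. The hypothesis gives $\frac12\sum_k\beta_k\alpha_{k,0}\le\mu/4$, so

$$\frac{\mu r^H\|X^H\|^2}{2(r-1)}+\sum_nr^nK^n\le\frac r{r-1}\Big(\frac{3\mu}4\|w^*\|^2+\sum_k\phi_k(0)\Big)\le\frac{2r\Delta}{r-1}, \tag{18}$$

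where

$$K^n=\frac\mu4\|X^n\|^2+\langle\zeta^n,X^n\rangle+\sum_k\frac1{2L_k}\sum_{j\ge1}h_{k,j}D_{k,j}^n.$$

Condition on the selection variables of ticks before $n$ and on the randomness of all potential jobs. This fixes every $g_{k,j}^n$. Later selection variables decide whether a job is launched, but they affect neither its potential answer nor any earlier iterate.

By (5), the conditional mean of $\zeta^n$ is $\sum_k(g_{k,0}^n-\nabla f_k(y_k^n))$, whose norm is at most $\mu\kappa\rho$. By (6), $X^n$ equals a fixed vector minus $\zeta^n/\bar\mu$, for a scalar $\bar\mu\ge\mu/(r-1)$. Conditionally, Young's inequality therefore gives

$$\mathbb E\langle\zeta^n,X^n\rangle\ge-\frac\mu4\mathbb E\|X^n\|^2-\mu\kappa^2\rho^2-\frac{r-1}\mu\sum_k\sum_{j\ge1}\Big(\frac1{\pi_{k,j}}-1\Big)\|g_{k,j-1}^n-g_{k,j}^n\|^2.$$

From (2), $1/\pi_j-1\le\chi_j/(6\kappa_k(r-1))$. Moreover,

$$\|g_{j-1}^n-g_j^n\|^2\le3\big(\mathbf 1_{j>1}D_{j-1}^n+D_j^n+4L_k^2\rho^2\big).$$

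The variance term of client $k$, including the factor $(r-1)/\mu$, is hence at most

$$\frac1{2L_k}\sum_{j\ge1}h_jD_j^n+2L_k\rho^2\sum_j\chi_j.$$

Since $\alpha_j\ge2(r-1)$, we have $\sum_j\chi_j\le1/(8(r-1))$. Consequently,

$$\mathbb EK^n\ge-\mu\kappa\rho^2\Big(\kappa+\frac1{4(r-1)}\Big).$$

Insert this into (18). The bounds $\sum_nr^n\le r^{H+1}/(r-1)$ and $F(x^H)-F(w^*)\le\frac{\mu\kappa}2\|X^H\|^2$ then give (12). ∎

## Appendix B: Proof of Theorem 2

By Section III-B, it suffices to prove (13) for regular menus with $24$ in place of $48$.

### A. Pricing Fast Jobs

A *group* $\mathcal G$ is a set of clients, each with a *stride* $\sigma_{\mathcal G,k}>0$, such that $\sum_{k\in\mathcal G}\omega_k(\sigma_{\mathcal G,k})\ge1$. A job of client $k\in\mathcal G$ is *fast for $\mathcal G$* if its latency is less than $\sigma_{\mathcal G,k}$. Let $Y_{\mathcal G}$ be the sum of $\sigma_{\mathcal G,k}$ over all such jobs in a run.

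**Lemma 3.** *There is a finite family of groups, with weights $\gamma_{\mathcal G}>0$ summing to one, such that every run of total energy $\mathcal E$ satisfies*

$$\sum_{\mathcal G}\gamma_{\mathcal G}Y_{\mathcal G}\le24\,\mathcal E/P.$$

*Proof.* If $p^*=\infty$, take one group containing all clients, with strides $\min_ct_{k,c}$. No job is fast for it.

Now suppose $p^*<\infty$. For $i\ge0$, let class $i$ consist of the pairs $(k,c)$ with

$$2^{-i-1}p^*<p_{k,c}\le2^{-i}p^*.$$

Each client occurs at most once in a class. Give the pair $(k,c)$ stride $s_{k,c}$ and weight $\omega_{k,c}$, and let $\Omega_i$ be the total weight of class $i$. Greedily divide the class into groups of weight in $[1,2)$, leaving a remainder of weight below one. This produces at least $(\Omega_i-1)/2$ groups. Give each the price $p_{\mathcal G}=2^{-i-1}p^*$.

Add one group containing all clients, with strides $\tau_k(p^*)$ and price $p^*$. It is a group because $W(p^*)=1$. By Lemma 1,

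$$\sum_{\mathcal G}p_{\mathcal G}\ge\frac S4-\frac{p^*}2+p^*\ge\frac P8.$$

Consider a job of client $k$ in configuration $c'$. It can be fast for the group of $(k,c)$ only if $c\le c'$. In that case it adds at most $p_{k,c}s_{k,c}=e_{k,c}$ to $\sum p_{\mathcal G}Y_{\mathcal G}$. By regularity, these contributions total at most $2e_{k,c'}$.

If the job is fast for the added group, then (7) gives $p^*\tau_k(p^*)\le e_{k,c'}$. Hence $\sum p_{\mathcal G}Y_{\mathcal G}\le3\mathcal E$. Take $\gamma_{\mathcal G}$ proportional to $p_{\mathcal G}$. ∎

### B. The Hard Losses

*1) One Chain per Group:* Let $\delta_0$ be the smallest stride, and put $q_{\mathcal G,k}=\lfloor\sigma_{\mathcal G,k}/\delta_0\rfloor\ge\sigma_{\mathcal G,k}/(2\delta_0)$. Define $\vartheta_{\mathcal G}>0$ by

$$\sum_{k\in\mathcal G}\kappa_k\sinh^2(\vartheta_{\mathcal G}q_{\mathcal G,k}/2)=2. \tag{19}$$

For $z\ge0$,

$$\sinh2z=\tfrac12(\mathrm e^z-1)(\mathrm e^z+1+\mathrm e^{-z}+\mathrm e^{-2z})\ge\tfrac32(\mathrm e^z-1).$$

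The left side of (19) is therefore at least $9/4$ when evaluated at $8\theta\delta_0$. Thus $\vartheta_{\mathcal G}\le8\theta\delta_0$.

For $i\in\mathbb Z$, let $x^*_{\mathcal G,i}$ be proportional to $\mathrm e^{-\vartheta_{\mathcal G}i}$, normalized so that $\sum_{i\ge1}(x^*_{\mathcal G,i})^2=\gamma_{\mathcal G}$. On square-summable vectors $x=(x_{\mathcal G,i})_{i\ge1}$, define

$$\bar f_k(x)=\frac{L_k}{16}\sum_{\mathcal G\ni k}\ \sum_{i\ge1}\big(x_{\mathcal G,i}-x_{\mathcal G,i-q_{\mathcal G,k}}\big)^2, \tag{20}$$

where entries with index $i\le0$ are the constants $x^*_{\mathcal G,i}$.

This function is convex and $L_k/2$-smooth. For $k\in\mathcal G$, its partial derivative in coordinate $(\mathcal G,i)$ at $x^*$ is $-\frac{L_k}2\sinh^2(\vartheta_{\mathcal G}q_{\mathcal G,k}/2)\,x^*_{\mathcal G,i}$. By (19), the unit vector $x^*$ minimizes $\frac\mu2\|x\|^2+\sum_k\bar f_k(x)$.

*2) Hiding the Coordinates:* Set all coordinates with $i>M$ to zero, leaving $\bar d$ variables. Let $x^M$ be the truncation of $x^*$, and put $\varepsilon_M=\|x^M-x^*\|$. Let $\mathcal R_k$ be the finite list of affine functions that are squared in (20) and have $i\le M+q_{\mathcal G,k}$.

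Let $U\in\mathbb R^{d\times\bar d}$ have uniformly random orthonormal columns. With $\nu(w)=\sqrt{1+\|w\|^2}$ and a small $\varsigma>0$, define

$$f_k(w)=\frac{L_k}{16}\sum_{\varrho\in\mathcal R_k}\big(|\varrho(U^{\mathsf T}w)|-2\varsigma\nu(w)\big)_+^2+\sqrt\varsigma\,\|w\|^2. \tag{21}$$

In the rest of this appendix, implied constants may depend on $M$ and on the fixed problem data, but not on $d$, $U$ or $w$.

Each summand in (21) has a locally Lipschitz gradient. We have $\|\nabla\nu\|\le1$, $\|\nabla^2\nu\|\le1/\nu$ and $|\varrho(U^{\mathsf T}w)|=O(\nu)$. Where a summand is positive, its Hessian therefore differs from that of $\varrho(U^{\mathsf T}w)^2$ by $O(\varsigma)$. Elsewhere, its Hessian is zero almost everywhere. Hence, almost everywhere, the eigenvalues of $\nabla^2f_k$ lie in

$$\big[\,2\sqrt\varsigma-O(\varsigma),\ L_k/2+2\sqrt\varsigma+O(\varsigma)\,\big].$$

So Assumption 1 holds for small $\varsigma$.

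The gradient of each summand differs from that of $\varrho(U^{\mathsf T}w)^2$ by $O(\varsigma\nu)$. Strong convexity then gives

$$\|w^*-Ux^M\|\le\|\nabla F(Ux^M)\|/\mu\le\kappa\varepsilon_M+O(\sqrt\varsigma). \tag{22}$$

### C. Proof Completion

*1) Progress along a Chain:* Give each group a counter $R_{\mathcal G}$, initially zero. When a job of client $k\in\mathcal G$ returns, replace $R_{\mathcal G}$ by $\max\{R_{\mathcal G},R'+q_{\mathcal G,k}\}$, where $R'$ was the counter at the job's launch.

We have $\delta_0q_{\mathcal G,k}\le\sigma_{\mathcal G,k}$. A job that is not fast takes at least this much time, and a fast job adds $\sigma_{\mathcal G,k}$ to $Y_{\mathcal G}$. By induction over returns, $\delta_0R_{\mathcal G}$ never exceeds the current time plus the strides of the fast jobs already returned. At the deadline,

$$\delta_0R_{\mathcal G}\le T+Y_{\mathcal G}.$$

The squared norm of the part of $x^*$ beyond the final counters is $V=\sum_{\mathcal G}\gamma_{\mathcal G}\mathrm e^{-2\vartheta_{\mathcal G}R_{\mathcal G}}\le1$. Lemma 3 and Jensen's inequality give

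$$\mathbb EV\ge V_0:=\exp\big(-16\theta(T+24E/P)\big). \tag{23}$$

*2) Later Coordinates Cannot Be Guessed:* Call column $(\mathcal G,i)$ of $U$ *hidden* while $i>R_{\mathcal G}$. Call a query or output $w$ *blind* if $|\langle u,w\rangle|<\varsigma\nu(w)$ for every column $u$ that is hidden when $w$ is chosen.

Define a *masked run* by deleting, from the answer to each job, the terms of (21) with $i>R'+q_{\mathcal G,k}$. These terms have no constant part and involve only columns hidden at launch. They vanish near a blind query. The true and masked runs therefore agree up to the first point that is not blind.

A masked answer depends only on columns that are exposed when it returns. Condition on the protocol's random seed and on the exposed columns. By induction, the hidden columns in the masked run form a uniformly random orthonormal frame orthogonal to the exposed ones. Each chosen point thus has $\mathbb E\langle u,w\rangle^2\le\|w\|^2/(d-\bar d)$ for every hidden $u$. By Markov's inequality, it fails to be blind with probability at most $\bar d/(\varsigma^2(d-\bar d))$.

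Let $e_{\min}$ be the least energy in any menu. The true run launches more than $Q$ jobs with probability at most $E/(Qe_{\min})$. Its output is therefore blind except with probability at most

$$\frac E{Qe_{\min}}+\frac{(Q+1)\bar d}{\varsigma^2(d-\bar d)}. \tag{24}$$

*3) The Error:* For a blind output, project onto the hidden columns and use $\nu(\hat w)\le2+\|\hat w-Ux^M\|$. This gives

$$(1+\varsigma\sqrt{\bar d}\,)\,\|\hat w-Ux^M\|\ge\sqrt V-\varepsilon_M-2\varsigma\sqrt{\bar d}. \tag{25}$$

Choose $M$ large, then $\varsigma$ small, then $Q$ large, and finally $d$ large. By (22)–(25), we can ensure that $\mathbb E\|\hat w-w^*\|^2\ge\frac34V_0$ and that $\frac12\le\|w^*\|^2\le\frac32$ for every $U$.

Fix a $U$ for which the first bound holds in expectation over the protocol alone. Since $F(\hat w)-F(w^*)\ge\frac\mu2\|\hat w-w^*\|^2$ and $0<\Delta\le\frac{\mu\kappa}2\|w^*\|^2$, the expected error is at least $V_0\Delta/(2\kappa)$. ∎

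## Appendix C: Proof of Theorem 3

*1) Lower Bound:* Apply Theorem 2 with $\theta=\lambda/(64T)$. Since $\ln(2\kappa)\le\lambda/2$, any feasible finite budget $E$ satisfies

$$\lambda\le\frac\lambda2+\frac\lambda4+\frac{12\lambda E}{TP(\theta)}.$$

Hence $E\ge TP(\theta)/48$. If $P(\theta)=\infty$, no finite budget is feasible.

*2) Validity of the Parameters:* For the upper bound, take $\theta=18\lambda/T$ and follow Section IV-C. From here on, $P$ refers to the regular menus.

Either $c^+=c_k$ or $t_{c^+}<\delta$. In both cases $t_{c^+}<b_k$, by Lemma 1 in the first case. Hence $t_{c^+}<s_{c^+}$, and the block lengths are nondecreasing.

For $1\le j<m$, we have $s_{c(j)}<b_k$, so $s_{c(j)}=t_{c(j+1)}$. Level $m$ uses the same configuration as level $m-1$. Thus every level $j$ has latency at most $\ell_j\delta$.

The prices $p_c$ with $c^-<c\le c^+$ lie in $(p^*/N,p^*]$ and at least double at each step. Therefore $m\le J$.

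Since $\ell(s)\delta\le2\max\{s,\delta\}$, convexity gives

$$r^{2\ell(s)}-1\le\tfrac13\big(\mathrm e^{\theta\max\{s,\delta\}}-1\big). \tag{26}$$

Together with Lemma 1, this yields

$$\sum_k\kappa_k\alpha_{k,0}^2\le\frac19\sum_k\Big(\omega_k(t_{k,c_k})+\frac{\kappa_k}\kappa\Big)\le\frac29.$$

So Theorem 1 applies.

*3) Accuracy:* Let $b=\max_kb_k$. Then $\bar\ell\delta\le2b$, so $(H-1)\delta\ge T-5b$. Since $\mathrm e^{\theta b}=1+\max_k\kappa_k^{-1/2}$,

$$2\kappa r^{1-H}\le\Lambda\mathrm e^{-\theta T/12}\le\epsilon.$$

In particular, $H>0$. Finally, $r\le2^{1/12}$ and $r-1\ge1/(18\sqrt\kappa)$, so the last term of (12) is at most $6\mu\kappa^3\rho^2$.

*4) Energy:* The inequalities $\alpha_j\ge2\ell_j(r-1)$ and (26) give

$$\pi_j\le\frac{12\kappa_k\alpha_j^2}{\ell_j\eta_j}\le\frac{4\delta\,\omega_{c(j)}}{3s_{c(j)}\eta_j}.$$

Level $j<m$ launches at most $H(\pi_j+\pi_{j+1})$ jobs in expectation, where $\pi_0=0$. Since $e_{c(j+1)}\le e_{c(j)}$, these levels together cost at most

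$$2H\sum_{j=1}^m\pi_je_{c(j)}\le\frac83TB_k^2.$$

Level $m$ costs $He_{c^-}/\ell_m\le Tp_{c^-}$. By the choice of $c^-$, this is at most $T(B_k^2+p^*/N)$. The total expected energy is therefore at most

$$T\Big(4\sum_kB_k^2+p^*\Big). \tag{27}$$

The Cauchy–Schwarz inequality and Lemma 1 give $\sum_kB_k^2\le JS\le4JP$. So (27) is at most $17JTP$. Returning to the original menus costs a factor of two. ∎

## Appendix D: Proofs of Corollaries 1–3

For $\kappa_k\ge1$,

$$\min\{1,\kappa_k\theta^2s^2\}\le\omega_k(s)\le\min\{1,3\kappa_k\theta^2s^2\}.$$

We also use $\int_0^\infty\min\{y,z/p\}^2dp=2yz$ and $\lfloor\frac14+z\rfloor\le2z$ for $y,z\ge0$. Lower bounds use $\theta=\lambda/(64T)$, and upper bounds use $\theta=18\lambda/T$.

*Proof of Corollary 1.* Client $k$ contributes one to $W(p)$ whenever $p\le\theta e_k\sqrt{\kappa_k}$. Hence $P\ge\theta\sum_ke_k\sqrt{\kappa_k}$. If $T\le T_0/64$, then $W(p)\ge1$ for all $p$, so $P=\infty$. If $T\ge64T_0$, then

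$$W(p)\le\frac14+\sum_k\min\{1,3\kappa_k\theta^2e_k^2/p^2\},$$

which gives $P=O(\theta\sum_ke_k\sqrt{\kappa_k})$. Apply Theorem 3 with $J=1$. ∎

*Proof of Corollary 2.* Use the slow configuration if $t_{\rm s}\le e_{\rm f}/p$, and the fast one otherwise. This shows that

$$\tau_k(p)\le\max\{t_{\rm f},\ e_{\rm s}/p,\ \min\{t_{\rm s},e_{\rm f}/p\}\}.$$

It follows that

$$W(p)\le\tfrac14+\min\{N,3\kappa_0\theta^2e_{\rm s}^2/p^2\}+3\kappa_0\theta^2\min\{t_{\rm s},e_{\rm f}/p\}^2.$$

Theorem 3 with $J\le2$ gives $E^*=O(\lambda\sqrt{N\kappa_0}\,e_{\rm s}+\lambda^2\kappa_0t_{\rm s}e_{\rm f}/T)$. Under the hypotheses, the second term is at most the first. ∎

*Proof of Corollary 3.* Put $p_T=A/t_T^3$ and $z=p_T/p$. The claimed optimum is $\Theta(Tp_T)$. Since $\tau_k(p)\ge(A/p)^{1/3}$, we have $W(p)\ge1$ for $p\le p_T/64^3$. This proves the lower bound.

For the upper bound, the menu is regular and contains a latency $t\in[t_T/128,t_T/64]$. We have $W(A/t^3)<1$, so $p^*\le A/t^3\le128^3p_T$. For $p\le p^*$, use the largest available latency not exceeding $(A/p)^{1/3}$. This gives

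$$\tau_k(p)\le4t_T\max\{z^{1/3},\,z/\sqrt N\}.$$

Consequently,

$$\sqrt{pW(p)}=\sqrt{p_T}\cdot O\big(z^{-1/6}+\min\{N/z,z/N\}^{1/2}\big).$$

By (10), $\omega_{k,c}\le W(p_{k,c})/N$. The prices at least double with $c$, so summing geometric series gives $B_k=O(\sqrt{p_T/N})$. Bound (27) is then $O(Tp_T)$.

By Corollary 1, a feasible static design must have $\frac1N\sum_kt_k^2\le(64t_T)^2$. Jensen's inequality then gives $\sum_ke_k\ge NA/(64t_T)^2$, so its energy is $\Omega(\sqrt N\,Tp_T)$. Assigning the latency $t$ to every client attains this order, again by Corollary 1. ∎

## References

[1] I. Roth and L. Lampe, "GQ-FSL: Green quantized federated split learning framework for wireless edge networks," arXiv:2607.29659, 2026.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] N. H. Tran, W. Bao, A. Zomaya, M. N. H. Nguyen, and C. S. Hong, "Federated learning over wireless networks: Optimization model design and analysis," in *Proc. IEEE INFOCOM*, 2019.

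[4] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," *IEEE Trans. Wireless Commun.*, 2021.

[5] M. Kim, W. Saad, M. Mozaffari, and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," *IEEE Trans. Wireless Commun.*, 2024.

[6] W. Wei and X. Chen, "Efficient resource optimization for split federated learning," arXiv:2608.17849, 2026.

[7] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231, 2026.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[9] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[10] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

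[11] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," in *Proc. NeurIPS*, 2018.

[12] M. Zhang, Y. Shu, and K. He, "Tight lower complexity bounds for strongly convex finite-sum optimization," arXiv:2010.08766, 2020.

[13] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[14] A. Tyurin, K. Gruntkowska, and P. Richtárik, "Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations," arXiv:2405.15545, 2024.

[15] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[16] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

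[17] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[18] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
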